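# One Lossy Link Can Make Sharded Model Averaging Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

The RPS algorithm of Yu et al. (2018) cuts the model into blocks and lets the owner of each block average the copies that reach it. Their convergence proof redraws the owners at random in every round, whereas AllReduce and parameter servers normally keep them fixed. We show that the guarantee does not extend to fixed owners. If even one link is lossy, there is a logistic regression problem with heterogeneous data, satisfying their assumptions, on which the loss tends to infinity almost surely. This holds from every starting point and for every nonincreasing, non-summable learning rate.

We then locate the failure exactly for strongly convex problems with exact gradients, whose smooth convex local losses share a minimizer. On every symmetric lossy network, the critical condition number is $1+1/\chi^2$, for an explicit network parameter $\chi$.

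Finally, for random owners, a common drop rate $p\le 1/2$ and constant learning rates, we determine the worst-case rate of RPS up to universal constants. With the number of workers held fixed, adding parameter servers never improves this rate and can worsen it.

## 1 Introduction

Training systems commonly average models in two steps. In *Reduce-Scatter*, every worker sends each block of its model to the owner of that block. In *All-Gather*, the owners send back the averages. Yu et al. [1] proposed to run both steps without retransmission, and called the resulting algorithm RPS. They proved a rate of $O(1/\sqrt{nT})$ for $n$ workers and $T$ rounds, and concluded that drops matter less as parameter servers are added.

Their paper assigns blocks to owners in two ways. Its introduction, and its description of the two steps, give each machine one block for the whole run. Its Algorithm 1 and its proofs draw new owners in every round. We ask: *does the guarantee survive when the owners are fixed, and how much can it be sharpened when they are random?*

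It does not survive. Drops give the workers slightly unequal weights, and with fixed owners these weights differ from block to block. The mean update is then, in general, no longer the gradient of any function, and it can point uphill. We prove three results.

1. **Divergence.** On every network with a lossy link, fixed-owner RPS diverges almost surely on some logistic regression problem. No nonincreasing, non-summable learning rate prevents this (Theorem 1).

2. **An exact threshold.** Consider strongly convex problems with exact gradients and smooth convex local losses that share a minimizer. On a symmetric lossy network, small learning rates always succeed below condition number $1+1/\chi^2$. Above it, one least-squares problem diverges in expectation for every constant learning rate (Theorem 2). In the network of [1], the threshold is asymptotic to $n^3(1-p)^2/p^2$. In a two-site network it can stay bounded as $n$ grows.

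3. **The exact rate with random owners.** For $p\le1/2$ and constant learning rates, we sharpen the upper bound of [1] and prove a matching lower bound. The bounds separate the number of workers from the number of servers (Theorem 4).

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 define the problem and the algorithm. Section 5 states the results, Section 6 evaluates the threshold on three networks, and Section 7 concludes. All proofs are in the supplemental materials.

## 2 Related Work

**Learning under packet loss.** Ye, Liang and Li [2] analyze gossip with drops when the expected mixing matrix is doubly stochastic. Weintraub, Banner and Orda [3] use fixed owners and show that their aggregated gradient is unbiased. They assume that all workers' gradients have the same mean, and they drop the owner's own contribution like any other. The effect studied here is absent under these assumptions. Push-sum methods tolerate losses by keeping additional state [4], and our lower bounds do not apply to them.

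**Biased aggregation.** If one nonuniform weight vector is used for the whole model, training converges to a stationary point of a reweighted objective. Wang et al. [5] bound the resulting error by a chi-square divergence. The same divergence appears below, but it governs stability, because different blocks have different weights.

The closest divergence example is that of Beznosikov et al. [6], who show that Top-1 compression diverges on a symmetric least-squares problem. Our quadratic example has a similar symmetry. Their compressor discards most coordinates and chooses them by value, whereas our drops ignore the data and may be arbitrarily rare. Instability caused by an inexact adjoint is also known in tomography [7]. We know of no earlier divergence result or critical condition number for RPS.

**Lower bounds for model averaging.** Koloskova et al. [8] give general upper bounds for gossip SGD that contain a $T^{-2/3}$ term. For Local SGD, Woodworth et al. [9] and Glasgow, Yuan and Ma [10] obtain lower bounds from the bias that a piecewise quadratic induces in the iterates; see also [11]. Theorem 4 uses their idea with a multidimensional version of that function. Biswas et al. [12] study gossip of model fragments, with a worst-case bound that does not capture the effect of the number of fragments.

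## 3 Problem Setup

There are $n\ge2$ workers, who solve
$$\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_\xi F_i(x;\xi).$$

**Unreliable network connection.** A message from worker $i$ to worker $k$ is dropped with probability $p_{ik}<1$ in Reduce-Scatter, and with probability $p'_{ik}\le p_{ik}$ in All-Gather. As in the proofs of [1], a worker never loses its own data, so $p_{ii}=0$. All drops and samples are independent. We call the network:

- *lossy* if some $p_{ik}>0$;
- *uniform* if $p_{ik}=p'_{ik}=p$ for all $i\ne k$, which is the model of [1];
- *symmetric* if any worker can be mapped to any other by a permutation of the workers that preserves all drop probabilities.

**Definitions and notations.** We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The coordinates are divided into $m\le n$ blocks, and $P_j$ is the projection onto block $j$. Worker $i$ holds the model $x_t^{(i)}$, whose $j$th block is $x_t^{(i,j)}$. The average model is $\bar x_t$.

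## 4 Algorithm

### 4.1 RPS with fixed or random owners

All workers start from the same point $x_1$. Round $t$ has three steps.

1. **Local step.** Worker $i$ computes $v_t^{(i)}=x_t^{(i)}-\gamma_t\nabla F_i(x_t^{(i)};\xi_t^{(i)})$.
2. **Reduce-Scatter.** The owner of block $j$ receives that block from a set $S_j$ of workers, which includes the owner. It computes their mean $\tilde v_t^{(j)}$.
3. **All-Gather.** The owner, and every worker that receives its message, sets $x_{t+1}^{(i,j)}=\tilde v_t^{(j)}$. Every other worker sets $x_{t+1}^{(i,j)}=v_t^{(i,j)}$.

With **fixed owners**, $m=n$ and worker $j$ always owns block $j$. With **random owners**, the $m$ owners, or servers, are drawn uniformly without replacement in every round. Algorithm 1 of [1] uses random owners and $m=n$.

If all $p'_{ik}=0$, the workers always agree. RPS is then ordinary gradient averaging over a lossy Reduce-Scatter.

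### 4.2 Fixed owners from a global viewpoint

Define
$$w_{ij}=\mathbb E\frac{\mathbb 1\{i\in S_j\}}{|S_j|},\qquad r_{ij}=1-p'_{ji},\qquad \pi_{ij}=\frac{w_{ij}/r_{ij}}{\sum_k w_{kj}/r_{kj}}.$$
The number $\pi_{ij}>0$ is the long-run weight of worker $i$ in block $j$. Put
$$\Pi_i=\sum_j\pi_{ij}P_j,\qquad \hat x_t=\sum_i\Pi_ix_t^{(i)},\qquad \hat v_t=\sum_i\Pi_iv_t^{(i)}.$$
By Lemma 5, communication preserves this weighted average in expectation:
$$\mathbb E\big[\hat x_{t+1}\mid v_t^{(1)},\dots,v_t^{(n)}\big]=\hat v_t. \tag{1}$$
When the workers agree on $x$, the weighted average therefore moves in the mean direction $-G(x)$, where
$$G(x)=\sum_i\Pi_i\nabla f_i(x).$$
We measure the imbalance of the weights by
$$\chi^2=\max_j\Big(n\sum_i\pi_{ij}^2-1\Big).$$
Lemma 5 also shows that $\chi>0$ on every lossy network.

## 5 Theoretical Results and Discussion

We use the assumptions of [1].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$. For all $i$ and $x$,
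$$\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_k\|\nabla f_k(x)-\nabla f(x)\|^2\le\zeta^2.$$

**Theorem 1 (Divergence with fixed owners).** For every lossy network there are $a_1,\dots,a_n\in\mathbb R^n$ and $c_0>0$ with the following property. Run fixed-owner RPS with exact gradients on
$$f_i(x)=\log\big(1+e^{\langle a_i,x\rangle}\big),$$
from any $x_1$, with any nonincreasing learning rates satisfying $\sum_t\gamma_t=\infty$. Then, almost surely,
$$\liminf_{t\to\infty}\frac{f(\bar x_t)}{\gamma_1+\dots+\gamma_t}\ge c_0,\qquad \liminf_{t\to\infty}\|\nabla f(\bar x_t)\|\ge c_0.$$
The same holds for each worker's model in place of $\bar x_t$.

These losses are convex and nonnegative. They satisfy Assumption 1 with $\sigma=0$, $L=\max_i\|a_i\|^2/4$ and $\zeta=\max_i\|a_i\|$. With random owners and a small constant $\gamma$, Theorem 1 of [1] bounds the long-run average of $\mathbb E\|\nabla f(\bar x_t)\|^2$ by $O(\gamma)$. With fixed owners, that average is at least $c_0^2$ for every $\gamma>0$.

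We next ask how much curvature prevents divergence. We work in a class where reweighting the workers does not move the optimum.

**Assumption 2.** Gradients are exact. Each $f_i$ is convex with $L$-Lipschitz gradient, and all $f_i$ have a common minimizer $x^*$. The average $f$ is $(L/\kappa)$-strongly convex.

**Theorem 2 (Critical condition number).** Consider fixed-owner RPS on a lossy network, with a constant learning rate $\gamma$. Let
$$\kappa^*=1+1/\chi^2.$$

**(a)** Suppose Assumption 2 holds with $\kappa<\kappa^*$. For all sufficiently small $\gamma>0$ and every $i$, $\mathbb E\|x_t^{(i)}-x^*\|^2$ tends to zero geometrically.

**(b)** Suppose the network is symmetric and $\kappa>\kappa^*$. There are quadratics satisfying Assumption 2, and a starting point, such that $\|\mathbb E x_t^{(i)}-x^*\|$ grows exponentially for every $i$ and **every** $\gamma>0$. For all sufficiently small $\gamma>0$, $\|x_t^{(i)}-x^*\|$ also grows exponentially almost surely.

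**Corollary 3.** On the uniform network with $0<p<1$, let $w=\frac{1-p^n}{n(1-p)}$. Then
$$\kappa^*=1+(n-1)\Big(\frac{1-pw}{pw-p^n}\Big)^2.$$
For fixed $p$, this is asymptotic to $n^3(1-p)^2/p^2$ as $n\to\infty$.

Our last result concerns random owners. Put $\theta=\min\{p\sqrt m,\sqrt p\}$ and
$$R=\frac{L\Delta}{T}+\sqrt{\frac{L\Delta(\sigma^2+p\zeta^2)}{nT}}+\Big(\frac{L\Delta\,\theta\,(\sigma+\zeta)}{T}\Big)^{2/3}. \tag{2}$$

**Theorem 4 (Exact rate with random owners).** There are universal constants $c,C>0$ with the following property. Consider random-owner RPS on the uniform network with $p\le1/2$. Fix any $1\le m\le n$, $T\ge1$, $L,\Delta>0$ and $\sigma,\zeta\ge0$.

**(a)** There is a constant learning rate $\gamma\ge0$ such that, on every problem satisfying Assumption 1,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2\le C\min\{L\Delta,R\}.$$

**(b)** There is a convex problem satisfying Assumption 1 such that, for every constant $\gamma\ge0$ and every $t\le T$,
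$$\mathbb E\|\nabla f(\bar x_t)\|^2\ge c\min\{L\Delta,R\}.$$

We make four comments.

- **(Comparison with the original bound.)** Tuning $\gamma$ in Theorem 1 of [1] gives a $T^{-2/3}$ term that does not vanish with $p$. Theorem 4 inserts the factor $\theta$ and shows that no further improvement is possible. The mean-squared disagreement between workers does not depend on $m$, so the proof tracks their mean distance from the average as well.

- **(Workers help, servers do not.)** The two numbers coincide in [1]. In (2), all of the benefit comes from $n$. The last term grows like $m^{1/3}$ until $m\approx1/p$, and it persists as $m=n\to\infty$. With one block, a fraction $p$ of the workers misses the whole average. With many blocks, almost every worker misses part of it, which can cause a larger bias.

- **(Onset of linear speedup.)** For $\zeta=0$, the middle term of (2) dominates once $T$ reaches the order of $(L\Delta/\sigma^2)(n+n^3\theta^4)$. Here $\theta^4=p^4$ for one server, and $\theta^4=p^2$ for $m\ge1/p$ servers.

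- **(Scope.)** These are lower bounds for RPS and not for all algorithms. The examples in Theorems 1 and 2 use heterogeneous data chosen for the given network, and divergence can be slow when drops are rare. Dividing block $j$ of worker $i$'s gradient by $n\pi_{ij}$ restores $G=\nabla f$, but requires knowing the drop rates.

## 6 Case Study: Three Networks

The table evaluates the threshold of Theorem 2 on three symmetric networks. In the last one, the workers form two equal sites, and only Reduce-Scatter messages between the sites are dropped.

| Network | $\kappa^*$ as $n\to\infty$ | Value at $p=0.1$ |
|---|---|---|
| Both steps drop at rate $p$ | $\sim n^3(1-p)^2/p^2$ | $442$ for $n=2$; about $3.1\times10^5$ for $n=16$ |
| Only Reduce-Scatter drops, at rate $p$ | $\sim n(1-p)^2/p^2$ | about $1216$ for $n=16$ |
| Two sites, cross-site rate $p$ | $\to1+(2-p)^2/p^2$ | $362$ in the limit |

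On the uniform network, two effects almost cancel. The owner's copy is averaged more often than the others, and it is also overwritten more often. Making All-Gather reliable removes this cancellation and *lowers* the threshold by a factor of about $n^2$. With two sites, the threshold stays bounded however many machines are added.

## 7 Conclusion

The random reassignment of blocks cannot simply be dropped from the guarantee for RPS. Without it, one lossy link suffices for divergence under the original assumptions. With it, for $p\le1/2$ and constant learning rates, the worst-case rate is $\min\{L\Delta,R\}$. The exact threshold on asymmetric networks, and the exact random-owner rate as $p\to1$, remain open.

# Supplemental Materials

## A Notations

We write $X_t=(x_t^{(i)})_i$ and $V_t=(v_t^{(i)})_i$, and we put
$$\Omega(X)=\frac1n\sum_i\|x^{(i)}-\bar x\|^2.$$
The letters $c,C$ denote positive constants that may change from line to line. In Sections B and C they may depend on the network and the problem, and in Section B also on $\gamma_1$. In Section D they are universal.

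We often use the fact that communication replaces each block by a convex combination of the workers' copies of that block.

With fixed owners, call a round *clean* if all its All-Gather messages arrive. This has probability $\rho=\prod_{i,j}r_{ij}>0$, and all workers agree afterwards. Clean rounds cut time into *cycles*. Cycle $k$ starts at time $\tau_k$, with $\tau_1=1$, and ends with its first clean round. The lengths $\ell_k=\tau_{k+1}-\tau_k$ are independent geometric variables with mean $1/\rho$. In particular, $\tau_k/k\to1/\rho$ and $\ell_k/k\to0$ almost surely.

In the examples of Sections B and C, block $j$ is coordinate $j$ of $\mathbb R^n$. There we write
$$\pi_i=(\pi_{ij})_j,\qquad s_t=\langle\mathbf 1,\hat x_t\rangle=\sum_i\langle\pi_i,x_t^{(i)}\rangle.$$
Note that $\sum_i\pi_i=\mathbf 1$.

## B Proof of Theorem 1

**The data.** Let $Q_i$ be the orthogonal projection onto $\pi_i^\perp$. By Lemma 5 the vectors $\pi_i$ are not all parallel, so $Q=\sum_iQ_i$ is invertible. Set $a_i=2Q_iQ^{-1}\mathbf 1-\pi_i$. Then
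$$\sum_ia_i=\mathbf 1,\qquad \langle\pi_i,a_i\rangle=-\|\pi_i\|^2. \tag{3}$$

Let $\varphi(u)=\log(1+e^u)$. Since $\varphi(u)\ge u$, the first identity gives
$$f(x)\ge\langle\mathbf 1,x\rangle/n. \tag{4}$$
Put $g_t=\max_i\varphi'(\langle a_i,x_t^{(i)}\rangle)\in(0,1)$ and $c_1=\min_i\|\pi_i\|^2$. By (1) and the second identity in (3),
$$\mathbb E[s_{t+1}-s_t\mid\text{past}]=\gamma_t\sum_i\|\pi_i\|^2\varphi'(\langle a_i,x_t^{(i)}\rangle)\ge c_1\gamma_tg_t. \tag{5}$$
So $s_t$ drifts upward in every state. It remains to show that fluctuations cannot cancel this drift.

**One cycle.** Condition on the past at the start $\tau$ of a cycle, and let $\ell$ be its length. Write $x$ for the common model, $\gamma=\gamma_\tau$, $g=g_\tau$ and $D=s_{\tau+\ell}-s_\tau$. By (3), some $\langle a_i,x\rangle$ is at least $s_\tau/n$. Hence
$$g\ge\varphi'(s_\tau/n). \tag{6}$$

Let $a=\max_i\|a_i\|_\infty$. Communication takes convex combinations and the learning rates do not increase, so
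$$\|x_{\tau+k}^{(i)}-x\|_\infty\le a\gamma\sum_{h<k}g_{\tau+h}. \tag{7}$$
Since $\varphi'(u+u')\le e^{|u'|}\varphi'(u)$, it follows that
$$g_{\tau+k}\le g\exp\Big(C_1\sum_{h<k}g_{\tau+h}\Big)$$
for a constant $C_1$. By induction, $g_{\tau+k}\le eg$ whenever $k\le1/(eC_1g)$. For larger $k$ we have $g_{\tau+k}\le1\le eC_1gk$. In both cases $g_{\tau+k}\le Cg(k+1)$, so (7) yields
$$|D|\le C\gamma\min\{\ell,\ g\ell^2\}. \tag{8}$$

By (5) and (7), the process $s_{\tau+\min(k,\ell)}-s_\tau$ is a submartingale dominated by $C\ell$. Its first step has mean at least $c_1\gamma g$. Therefore
$$\mathbb ED\ge c_1\gamma g. \tag{9}$$
Using $e^{-u}\le1-u+u^2e^{|u|}$ with (8) and (9), we obtain
$$\mathbb Ee^{-\lambda D}\le1-\lambda c_1\gamma g+C\lambda^2\gamma^2g^2\,\mathbb E[\ell^4e^{C\lambda\ell}]\le1-\tfrac12\lambda c_1\gamma g. \tag{10}$$
The last step holds for a sufficiently small fixed $\lambda>0$, because $\ell$ is geometric and $\gamma g\le\gamma_1$.

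**Escape.** By (10), $Z_k=e^{-\lambda s_{\tau_k}}$ is a nonnegative supermartingale. Almost surely it converges, and
$$\sum_kZ_k\gamma_{\tau_k}g_{\tau_k}<\infty.$$
Also $\sum_k\gamma_{\tau_k}=\infty$, because $\tau_k=O(k)$ and $(\gamma_t)$ is nonincreasing and non-summable.

If $Z_k$ had a positive limit, then $s_{\tau_k}$ would be bounded. By (6), $g_{\tau_k}$ would be bounded away from zero, and the displayed series would diverge. Hence $s_{\tau_k}\to+\infty$ almost surely. In particular, $g_{\tau_k}\ge1/2$ for all large $k$.

**Speed.** Put $\Gamma_k=\sum_{h\le k}\gamma_{\tau_h}$, so that $\Gamma_k\ge k\gamma_{\tau_k}$. Consider any martingale whose $k$th increment has conditional variance at most $C\gamma_{\tau_k}^2$. It is $o(\Gamma_k)$ almost surely, by martingale convergence and Kronecker's lemma, since $\sum_k\gamma_{\tau_k}^2/\Gamma_k^2\le\sum_kk^{-2}$.

Apply this to the centered increments of $s_{\tau_k}$, and to $\gamma_{\tau_k}(\ell_k-1/\rho)$. We get
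$$s_{\tau_{k+1}}\ge\big(c_1/2-o(1)\big)\Gamma_k,\qquad \sum_{t<\tau_{k+1}}\gamma_t\le\sum_{h\le k}\gamma_{\tau_h}\ell_h=\big(1/\rho+o(1)\big)\Gamma_k.$$
During cycle $k$, every model moves by at most $C\gamma_{\tau_k}\ell_k=o(\Gamma_k)$. Let $x_t$ be any worker's model or the average. Then (4) gives
$$\liminf_t\frac{f(x_t)}{\gamma_1+\dots+\gamma_t}\ge\frac{c_1\rho}{2n}.$$

Finally, convexity and (7) give
$$f(x_t)-f(x_1)\le\|\nabla f(x_t)\|\,\|x_t-x_1\|\le\|\nabla f(x_t)\|\,a\sqrt n\,(\gamma_1+\dots+\gamma_t).$$
Thus $\liminf_t\|\nabla f(x_t)\|\ge c_1\rho/(2an^{3/2})$. Both constants depend only on the network. ∎

## C Proofs of Theorem 2 and Corollary 3

By rescaling and translating, assume that $L=1$ and $x^*=0$.

### C.1 Convergence below the threshold

Fix $x\ne0$. Put $g_i=\nabla f_i(x)$ and $h=\langle\nabla f(x),x\rangle/\|x\|^2\in[1/\kappa,1]$. Cocoercivity of the gradient of a smooth convex function gives $\|g_i\|^2\le\langle g_i,x\rangle$. Hence
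$$\sum_i\|g_i-hx\|^2=\sum_i\|g_i\|^2-nh^2\|x\|^2\le nh(1-h)\|x\|^2.$$
The vectors $(\Pi_i-I/n)x$ sum to zero, and their squared norms sum to at most $\chi^2\|x\|^2/n$. By Cauchy–Schwarz,
$$\begin{aligned}\langle G(x),x\rangle&=h\|x\|^2+\sum_i\langle g_i-hx,(\Pi_i-I/n)x\rangle\\&\ge h\big(1-\chi\sqrt{1/h-1}\big)\|x\|^2\ \ge\ \delta\|x\|^2,\end{aligned} \tag{11}$$
where $\delta=(1-\chi\sqrt{\kappa-1})/\kappa>0$.

Define a seminorm by $\operatorname{sp}(X)^2=\sum_j\max_{i,k}\|x^{(i,j)}-x^{(k,j)}\|^2$. We have $\|x_t^{(i)}-\hat x_t\|\le\operatorname{sp}(X_t)$, so smoothness gives
$$\|\hat v_t-\hat x_t+\gamma G(\hat x_t)\|\le C\gamma\operatorname{sp}(X_t),\qquad \operatorname{sp}(V_t)\le(1+C\gamma)\operatorname{sp}(X_t)+C\gamma\|\hat x_t\|.$$
Communication never increases $\operatorname{sp}$, and a clean round sets it to zero. The vector $\hat x_{t+1}-\hat v_t$ has conditional mean zero and norm at most $\operatorname{sp}(V_t)$.

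Let $A_t=\mathbb E\|\hat x_t\|^2$ and $B_t=\mathbb E\operatorname{sp}(X_t)^2$. For small $\gamma$, these facts, (11) and Young's inequality give
$$A_{t+1}\le(1-\delta\gamma)A_t+C_2B_t,\qquad B_{t+1}\le(1-\rho/2)B_t+C_2\gamma^2A_t,$$
with $C_2$ independent of $\gamma$. Each round therefore multiplies $A_t+(4C_2/\rho)B_t$ by at most
$$\max\{1-\delta\gamma+4C_2^2\gamma^2/\rho,\ 1-\rho/4\}.$$
This is less than $1$ for small $\gamma$, which proves (a).

### C.2 The example above the threshold

On a symmetric network, the rows of $(\pi_{ij})$ are rearrangements of one another, and so are the columns. Hence $\langle\mathbf 1,\pi_i\rangle=1$ and $n\|\pi_i\|^2=1+\chi^2$ for every $i$. Set
$$\epsilon=\frac1{\chi\sqrt{\kappa-1}}\in(0,1),\qquad b_i=\frac{(1-\epsilon)\mathbf 1+\epsilon n\pi_i}{\sqrt{n(1+\epsilon^2\chi^2)}},\qquad f_i(x)=\frac{\|x\|^2-\langle b_i,x\rangle^2}2.$$
Each $b_i$ is a unit vector with positive entries. Thus $f_i$ is convex, $1$-smooth and minimized at $0$.

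The matrix $\frac1n\sum_ib_ib_i^\top$ has positive entries. It has the eigenvector $\mathbf 1$, with eigenvalue $1/(1+\epsilon^2\chi^2)=1-1/\kappa$. By Perron–Frobenius this is its largest eigenvalue, so $f$ is $(1/\kappa)$-strongly convex. We start from $x_1=\mathbf 1$.

### C.3 Divergence of the mean for every learning rate

**Reduction to one worker.** The array $\mathbb Ev_t^{(i,j)}$ is invariant under the symmetries of the network. Hence the array $w_{ij}\mathbb Ev_t^{(i,j)}$ has equal row sums and equal column sums, and the two common values coincide. In particular,
$$\mathbb E\tilde v_t^{(j)}=\sum_kw_{1k}\mathbb Ev_t^{(1,k)}\quad\text{for every } j.$$

In this subsection write $b=b_1$, $\pi=\pi_1$, $w=(w_{1j})_j$ and $r=(r_{1j})_j$, and let subscripts denote their coordinates. By symmetry, $\sum_jw_j=1$, and $w_j=Zr_j\pi_j$ with $Z>0$ independent of $j$. Define
$$W=\operatorname{diag}(\mathbf 1-r)+rw^\top,\qquad B=(1-\gamma)I+\gamma bb^\top.$$
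Then $W\mathbf 1=\mathbf 1$. The vector $y_t=\mathbb Ev_t^{(1)}=B\,\mathbb Ex_t^{(1)}$ satisfies $y_t=BWy_{t-1}$, with $y_0=\mathbf 1$. We construct a positive left eigenvector of $BW$ with eigenvalue greater than $1$.

**A candidate eigenvector.** For $\Lambda\ge1$, put
$$d_j=\Lambda-1+r_j+\gamma(1-r_j),\qquad \alpha=\frac{\sum_jw_jb_j/d_j}{\sum_j(\Lambda-1+r_j)b_j^2/d_j},\qquad z_j=\frac{w_j+\gamma\alpha(1-r_j)b_j}{d_j}.$$
All of these numbers are positive. Substitution, using $\|b\|=1$, shows that $\langle b,z\rangle=\alpha$. It follows that $\Lambda z_j-(1-r_j)(Bz)_j=w_j$. With $\psi(\Lambda)=\langle r,Bz\rangle$, this reads
$$W^\top Bz=\Lambda z+(\psi(\Lambda)-1)w. \tag{12}$$
The function $\psi$ is continuous and tends to $0$ as $\Lambda\to\infty$. We show that $\psi(1)>1$.

**The sign at $\Lambda=1$.** Consider the inner product $[u,u']=\sum_jr_ju_ju'_j/d_j$. In this notation, $\alpha=Z[\pi,b]/[b,b]$. Let $u^\circ$ be the component of $u$ orthogonal to $b$ in this inner product. Summing the coordinates of (12) gives
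$$\psi(1)-1=\langle\mathbf 1,Bz-z\rangle=\gamma\sum_j\frac{\alpha r_jb_j-w_j}{d_j}=-\gamma Z\,[\pi^\circ,\mathbf 1^\circ].$$
The definition of $b$ implies
$$(1-\epsilon)\mathbf 1^\circ+\epsilon n\pi^\circ=0.$$
Both terms are nonzero, because $\chi>0$ means that $\pi$ is not parallel to $\mathbf 1$. Hence $[\pi^\circ,\mathbf 1^\circ]<0$, and $\psi(1)>1$ whatever the value of $\gamma>0$.

Choose $\Lambda>1$ with $\psi(\Lambda)=1$. By (12),
$$\langle z,B\,\mathbb Ex_t^{(1)}\rangle=\langle z,y_t\rangle=\Lambda^t\langle z,\mathbf 1\rangle.$$
Since $\langle z,\mathbf 1\rangle>0$, the norm $\|\mathbb Ex_t^{(1)}\|$ grows exponentially. By symmetry, the same holds for every worker.

### C.4 Almost sure divergence for small learning rates

Substituting the definition of $b_i$ into $G$ gives, for every $x$,
$$-\langle\mathbf 1,G(x)\rangle=\omega\langle\mathbf 1,x\rangle,\qquad \omega=\frac{\epsilon(1-\epsilon)\chi^2}{1+\epsilon^2\chi^2}>0. \tag{13}$$

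Let $\gamma\le1/2$. A cycle of length $\ell$ maps the common model $x$ to $Mx$. The matrices $M$ of different cycles are independent and identically distributed. Each local step multiplies by $(1-\gamma)I+\gamma b_ib_i^\top$, which dominates $(1-\gamma)I$ entrywise and has row sums at most $1+\sqrt n$. Therefore $M$ is nonnegative, and its column sums $\mu_j$ satisfy
$$(1-\gamma)^\ell\le\mu_j\le n(1+\sqrt n)^\ell. \tag{14}$$

For a fixed pattern of drops, $\mu_j$ is a polynomial in $\gamma$ with $\mu_j(0)=1$. Start a cycle from the coordinate vector $e_j$, and differentiate the models with respect to $\gamma$ at $\gamma=0$. The derivatives follow RPS from $0$, with unit learning rate and constant gradients $\nabla f_i(e_j)$.

By (1) and (13), the value of $s_t$ for this derivative process has drift $\omega$ per round. It is $O(k)$ after $k$ rounds, so optional stopping gives $\mathbb E\mu_j'(0)=\omega/\rho$.

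By (14), $\gamma^{-1}\log\mu_j\ge-2\ell$. Fatou's lemma now shows that $\min_j\mathbb E\log\mu_j>0$ for all sufficiently small $\gamma>0$. For positive $x$, concavity of the logarithm gives
$$\log\frac{\langle\mathbf 1,Mx\rangle}{\langle\mathbf 1,x\rangle}\ge\sum_j\frac{x_j}{\langle\mathbf 1,x\rangle}\log\mu_j.$$
Uniformly in $x$, the right side has a positive mean and, by (14), a bounded second moment. The martingale strong law gives $\liminf_kk^{-1}\log s_{\tau_k}>0$ almost surely.

Inside cycle $k$, every model is entrywise at least $2^{-\ell_k}$ times the model at the start of the cycle. Since $\ell_k=o(k)$ and $\tau_k=O(k)$, every model grows exponentially. This proves (b). ∎

### C.5 Proof of Corollary 3 and the values in Section 6

Suppose all links have rates $p$ and $p'$. Then $|S_j|$ is distributed as $1+\mathrm{Bin}(n-1,1-p)$, so
$$w_{jj}=\mathbb E\frac1{|S_j|}=\frac{1-p^n}{n(1-p)}=w.$$
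The other workers share the remaining weight equally. Hence
$$\pi_{jj}=\frac{(1-p')w}{1-p'w},\qquad \chi^2=\frac{(n\pi_{jj}-1)^2}{n-1}.$$
For $p'=p$ we get $n\pi_{jj}-1=(pw-p^n)/(1-pw)$, which proves the corollary. For $p'=0$ we get $n\pi_{jj}-1=p+\dots+p^{n-1}$.

For two sites, $\pi_{ij}=w_{ij}$, $|S_j|\ge n/2$, and $|S_j|/n\to(2-p)/2$ in probability. So $n\pi_{ij}$ tends to $2/(2-p)$ within a site and to $2(1-p)/(2-p)$ across sites. Thus $\chi\to p/(2-p)$. ∎

## D Proof of Theorem 4

Write $R=R_1+R_2+R_3$ for the three terms of (2), and put
$$\Phi(\gamma)=\frac{\gamma L(\sigma^2+p\zeta^2)}n+\gamma^2L^2\theta^2(\sigma+\zeta)^2.$$
This function is nondecreasing, and
$$\Phi\Big(\frac\Delta{RT}\Big)=\frac{R_2^2}R+\frac{R_3^3}{R^2}. \tag{15}$$

### D.1 Upper bound

Let $0<\gamma\le1/(30L)$. The map $X\mapsto\sqrt{\mathbb E\Omega(X)}$ is a seminorm, so Assumption 1 gives
$$\sqrt{\mathbb E\Omega(V_t)}\le(1+\gamma L)\sqrt{\mathbb E\Omega(X_t)}+\gamma(\sigma+\zeta).$$
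We have $(1+\gamma L)\sqrt{3/4}\le0.9$. By Lemma 6(ii) and induction, $\mathbb E\Omega(V_t)\le100\gamma^2(\sigma+\zeta)^2$.

Put $h_t=\frac1n\sum_i\nabla f_i(x_t^{(i)})$. By Lemma 6(i), the increment $\bar x_{t+1}-\bar x_t$ has conditional mean $-\gamma h_t$. Its expected conditional variance is at most $\gamma^2\sigma^2/n+(6p/n)\mathbb E\Omega(V_t)$. Smoothness and $\gamma L\le1$ then give
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\gamma2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac\gamma2\mathbb E\|\nabla f(\bar x_t)-h_t\|^2+\frac{CL\gamma^2(\sigma^2+p\zeta^2)}n.$$
Also $\|\nabla f(\bar x_t)-h_t\|\le\frac Ln\sum_i\|x_t^{(i)}-\bar x_t\|$. By Lemma 6(iii), its second moment is at most
$$C\gamma^2L^2(\theta^2+p/n)(\sigma+\zeta)^2\le C\Phi(\gamma).$$
Summing over $t$ yields
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2\Delta}{\gamma T}+C\Phi(\gamma).$$
The choice $\gamma=\Delta/(30RT)$ is at most $1/(30L)$, and by (15) it gives the bound $CR$. The choice $\gamma=0$ gives $\|\nabla f(x_1)\|^2\le2L\Delta$. This proves (a).

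### D.2 Lower bound

**The problem.** Rescale the losses so that $L=8$, and let $g^2=\min\{L\Delta,R\}/16\le\Delta/2$. The objective is a sum of four functions of disjoint variables.

1. The Huber function with curvature $1$ and maximal slope $g$. It starts at distance $\Delta/(4g)$ from its quadratic region.
2. The quadratic $\frac12\alpha^2+4\beta^2$, started at $\alpha^2=\Delta/2$ and $\beta^2=\Delta/16$.
3. The quadratic $\frac12y^2$, started at $0$.
4. The function $H(z)=\frac12\|z\|^2+\frac16u\|z\|$, started at $0$. Here $z\in\mathbb R^m$ has one coordinate in each block, and $u$ is its first coordinate.

Unused coordinates can be added to make the blocks equal in size.

The function $u\|z\|$ is continuously differentiable. Away from $0$, with $\nu=z/\|z\|$, its Hessian is
$$e_1\nu^\top+\nu e_1^\top+\frac u{\|z\|}(I-\nu\nu^\top),$$
which has norm at most $3$. Thus $H$ is $\frac12$-strongly convex and $\frac32$-smooth, with minimizer $0$. Moreover,
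$$\partial_uH(z)\ge u+\|z\|/6. \tag{16}$$

Choose $\varsigma_i\in\{-1,0,1\}$ with sum zero, at most one of which is zero. Let $\xi$ be a uniform random sign, and put $\eta_i=(\varsigma_i\zeta+\xi\sigma)/2$. With $\mathbf e=\mathbf 1/\sqrt m$, define
$$F_i=f+\eta_i\,(y+\langle\mathbf e,z\rangle).$$
These losses are convex and satisfy Assumption 1. On parts 1 and 2 the workers always agree, so they perform exact gradient descent there.

**Easy cases.** Fix $t\le T$.

- If $\gamma\le4\Delta/(RT)$, then $\gamma gT\le\Delta/(4g)$. Part 1 still has squared gradient $g^2$.
- If $\gamma\ge1/4$, then $|\beta|$ never decreases. Part 2 has squared gradient at least $4\Delta$.
- If $0<\gamma<1/4$ and $t\le2\lceil1/\gamma\rceil$, part 2 has squared gradient at least $(1-\gamma)^{2t}\Delta/2\ge c\Delta$.

In the remaining case, $4\Delta/(RT)<\gamma<1/4$ and $t>2\lceil1/\gamma\rceil$. The first condition forces $R>2R_1$, so $\max\{R_2,R_3\}>R/4$. By (15), $\Phi(\gamma)\ge R/64$. It therefore suffices to prove
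$$\mathbb E\|\nabla f(\bar x_t)\|^2\ge c\,\Phi(\gamma). \tag{17}$$

We use the following observation twice. Suppose that $A_1=0$ and $A_{k+1}\ge\lambda A_k+E_k$, where $(1-\gamma)^2\le\lambda\le1$, $E_k\ge0$ and $E_k+E_{k+1}\ge E$. Unrolling the recursion and pairing its last $2\lceil1/\gamma\rceil$ terms gives
$$A_t\ge cE/\gamma. \tag{18}$$

**Variance, from part 3.** Restrict $X_k$ and $V_k$ to the coordinate $y$. Lemma 6(i) gives
$$\mathbb E\bar y_{k+1}^2\ge(1-\gamma)^2\mathbb E\bar y_k^2+\frac{\gamma^2\sigma^2}{4n}+\frac p{4n}\mathbb E\Omega(V_k).$$
We have $\gamma(\eta_i)_i=(1-\gamma)X_{k+1}-V_{k+1}$, where the $\eta_i$ are those of round $k+1$. The triangle inequality and Lemma 6(ii) give
$$\sqrt{\mathbb E\Omega(V_k)}+\sqrt{\mathbb E\Omega(V_{k+1})}\ge c\gamma\zeta.$$
By (18),
$$\mathbb E\bar y_t^2\ge c\gamma(\sigma^2+p\zeta^2)/n. \tag{19}$$

**Bias, from part 4.** We may assume $p>0$, since otherwise $\theta=0$. Put $N_k=\frac1n\sum_i\mathbb E\|z_k^{(i)}\|$. Communication preserves the average in expectation, so (16) gives
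$$-\mathbb E\bar u_{k+1}\ge(1-\gamma)(-\mathbb E\bar u_k)+\gamma N_k/6. \tag{20}$$

Let $P$ project onto the $K$ blocks that worker $i$ misses in the All-Gather of round $k$. Then
$$Pz_{k+1}^{(i)}=P\big(z_k^{(i)}-\gamma\nabla H(z_k^{(i)})\big)-\gamma\eta_iP\mathbf e.$$
Since $\|z-\gamma\nabla H(z)\|\le\|z\|$, it follows that
$$\|z_{k+1}^{(i)}\|+\|z_k^{(i)}\|\ge\gamma|\eta_i|\sqrt{K/m}.$$
The variable $K$ is independent of $\eta_i$. It satisfies $\mathbb EK\ge mp/2$ and $\mathbb EK^2\le mp(1+mp)$. By Hölder's inequality,
$$\mathbb E\sqrt{K/m}\ge\frac{(\mathbb EK)^{3/2}}{\sqrt{m\,\mathbb EK^2}}\ge\frac\theta4.$$
Also $\mathbb E|\eta_i|=\max\{|\varsigma_i|\zeta,\sigma\}/2$. Hence $N_k+N_{k+1}\ge c\gamma\theta(\sigma+\zeta)$.

Applying (18) to (20) gives $|\mathbb E\bar u_t|\ge c\gamma\theta(\sigma+\zeta)$. By strong convexity,
$$\mathbb E\|\nabla H(\bar z_t)\|^2\ge\tfrac14|\mathbb E\bar u_t|^2\ge c\gamma^2\theta^2(\sigma+\zeta)^2.$$
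Together with (19), this proves (17) and hence (b). ∎

## E Properties of the Communication Step

**Lemma 5 (Fixed owners).** Identity (1) holds. If $p_{ij}>0$, then $\pi_{ij}\pi_{ji}<\pi_{ii}\pi_{jj}$. Consequently, on a lossy network the rows of $(\pi_{ij})$ are not all parallel, and $\chi>0$.

*Proof.* Given $V_t$,
$$\mathbb Ex_{t+1}^{(i,j)}-v_t^{(i,j)}=r_{ij}\Big(\sum_kw_{kj}v_t^{(k,j)}-v_t^{(i,j)}\Big).$$
Multiply by $\pi_{ij}$ and sum over $i$. The result is zero, because $\pi_{ij}r_{ij}$ is proportional to $w_{ij}$ and $\sum_iw_{ij}=1$. This proves (1).

For $i\ne j$, independence of the drops gives
$$w_{ij}=(1-p_{ij})\,\mathbb E\frac1{|S_j\cup\{i\}|}\le(1-p_{ij})w_{jj}.$$
The inequality is strict when $p_{ij}>0$. In that case,
$$\frac{\pi_{ij}}{\pi_{jj}}\cdot\frac{\pi_{ji}}{\pi_{ii}}<\frac{1-p_{ij}}{1-p'_{ji}}\cdot\frac{1-p_{ji}}{1-p'_{ij}}\le1.$$
So $(\pi_{ij})$ has a nonzero $2\times2$ minor, which gives the remaining claims. ∎

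**Lemma 6 (Random owners).** On the uniform network with $p\le1/2$, let one communication step map a given $V$ to $X$. Then:

1. $\mathbb E\bar x=\bar v$, and $\frac p{4n}\Omega(V)\le\mathbb E\|\bar x-\bar v\|^2\le\frac{6p}n\Omega(V)$;
2. $\mathbb E\Omega(X)\le\frac34\Omega(V)$;
3. $\mathbb E\big(\frac1n\sum_i\|x^{(i)}-\bar x\|\big)^2\le6(\theta^2+p/n)\,\Omega(V)$.

We refer to these claims as (i), (ii) and (iii).

*Proof.* Translate so that $\bar v=0$. Claims (i) and (ii) add over blocks, so first consider a single block. Denote its owner by $o$, its received set by $S$, and its value of $\Omega(V)$ by $\Omega$.

Given its size, $S$ is a uniformly random subset. Given $S$, the owner is uniform in $S$. Therefore $\mathbb E\tilde v=0$ and $\mathbb E[v^{(o)}\mid S]=\tilde v$. The variance formula for sampling without replacement gives $\mathbb E\|\tilde v\|^2=\vartheta\Omega$, where
$$\vartheta=\frac{n\,\mathbb E[1/|S|]-1}{n-1}=\frac{p+\dots+p^{n-1}}{n-1}\le\min\Big\{\frac12,\frac{4p}n\Big\}.$$
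It follows that
$$\mathbb E\|v^{(o)}-\tilde v\|^2=(1-\vartheta)\Omega,\qquad \mathbb E\sum_i\|v^{(i)}-\tilde v\|^2=n(1+\vartheta)\Omega. \tag{21}$$

Let $I_i$ indicate that worker $i$ misses the All-Gather message. Then
$$\bar x=\tilde v+\frac1n\sum_{i\ne o}I_i(v^{(i)}-\tilde v).$$
Given $(o,S)$, this has mean $(1-p)\tilde v+\frac pn(\tilde v-v^{(o)})$. Hence $\mathbb E\bar x=0$. Adding the conditional variance, we obtain
$$\mathbb E\|\bar x\|^2=\Big[(1-p)^2\vartheta+\frac{p^2(1-\vartheta)}{n^2}+\frac{p(1-p)}{n^2}\big(n-1+(n+1)\vartheta\big)\Big]\Omega.$$
The bracket lies between $p/(4n)$ and $6p/n$, which proves (i).

With $p_0=p(n-1)/n$, we have
$$\mathbb E\Omega(X)\le\frac1n\sum_i\mathbb E\|x^{(i)}\|^2=\big(p_0+(1-p_0)\vartheta\big)\Omega\le\tfrac34\Omega.$$
This proves (ii).

For (iii), consider all blocks together, and let $Y_i=\|x^{(i)}-\tilde v\|$. Condition on the owners and the received sets. The $Y_i$ are then independent, with
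$$\mathbb EY_i^2\le p\|v^{(i)}-\tilde v\|^2,\qquad \Pr(Y_i\ne0)\le\min\{1,mp\}.$$
Cauchy–Schwarz gives $(\mathbb EY_i)^2\le\theta^2\|v^{(i)}-\tilde v\|^2$. Splitting into squared mean and variance,
$$\mathbb E\Big(\frac1n\sum_iY_i\Big)^2\le\Big(\theta^2+\frac pn\Big)\frac1n\sum_i\|v^{(i)}-\tilde v\|^2.$$
Finally, $\frac1n\sum_i\|x^{(i)}-\bar x\|\le\frac2n\sum_iY_i$. Removing the conditioning with (21) proves (iii). ∎
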